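# Binary controls are universal in diffusive mean field control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the control hierarchy of Albi, Choi, Fornasier and Kalise, a large population is governed by a *binary control*: a two-agent feedback averaged over the second agent. Such a control is linear in the distribution of the agents. We ask how much this restriction costs. For diffusive dynamics on $\mathbb R^d$ with a bounded measurable interaction force, we show that every bounded family of controls depending continuously on the initial distribution is approximated, uniformly on a compact set of initial distributions, by the closed loop of one smooth binary kernel. For the quadratic cost of the averaged control, one kernel is therefore $\varepsilon$-optimal on such a set, on average for any given prior, and uniformly if optimal trajectories are unique. The kernel stores and multiplies moments in small ripples of the density. We also prove two lower bounds on a segment of initial data, for short horizons and nonzero, even, smooth, rapidly decaying communication functions. A $k$-body kernel of size $\Lambda$ loses at least $c\Lambda^{-2}$. Under a fixed linear growth bound on the control, kernels derived from a symmetric two-agent potential, such as the Boltzmann–Bellman control, stay a positive distance from the optimum.

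## 1 Introduction

Interacting agents do not always reach consensus on their own, and an external authority may wish to steer them. Following [1], we start from the system

$$dx_i=\Big(\frac1N\sum_{j=1}^NP(x_i,x_j)(x_j-x_i)+f_i\Big)dt+\sqrt{2\sigma}\,dB^i_t,\qquad x_i\in\mathbb R^d,$$

where $P$ is a communication function and $f_i$ is a control. Its mean field counterpart is

$$\partial_t\mu+\nabla\cdot\big((\mathcal P[\mu]+f)\mu\big)=\sigma\Delta\mu,\qquad \mathcal P[\mu](x)=\int P(x,y)(y-x)\,d\mu(y).\tag{1.1}$$

With the target placed at the origin, the cost is

$$J(\mu,f)=\frac12\int_0^T\!\!\int\big(|x|^2+\gamma|f|^2\big)\,d\mu_t\,dt.\tag{1.2}$$

We denote its infimum for the initial datum $\mu_0$ by $J^*(\mu_0)$, and call $J(\mu,f)-J^*(\mu_0)$ the *regret*.

Albi, Choi, Fornasier and Kalise [1] proposed to replace the optimal control by a rule applied whenever two agents meet. The quasi-invariant limit of the resulting Boltzmann equation is (1.1) with the *binary control*

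$$f(x,t)=\mathcal K[\mu_t](x,t)=\int K(x,y,t)\,d\mu_t(y).\tag{1.3}$$

The same kernel $K$ serves all initial data. They consider an instantaneous kernel (IC) and a finite horizon kernel (FH), the latter obtained from the Bellman equation of two agents. In their experiments (FH) comes close to the optimal control (OC), and they leave the estimate of the gap open. The method was extended to sparse controls in [2] and to several populations in [3].

We ask a different question. *Is the gap caused by these particular kernels, or by the binary form (1.3) itself?*

One would expect the second answer. The field (1.3) is linear in $\mu$, and an optimal feedback generally is not. The obvious remedy is to pass to *$k$-body controls*

$$f(x,t)=\int K(x,y_1,\dots,y_{k-1},t)\,d\mu_t^{\otimes(k-1)}\tag{1.4}$$

and let $k\to\infty$. The approximation results known to us also let the nonlinearity grow. Optimal $N$-agent feedbacks converge as $N\to\infty$ on an open dense set of data, for smooth problems coupled through the cost [6]. Neural approximations of measure-dependent fields apply a nonlinear function to finitely many moments [10, 11].

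We show that for $\sigma>0$ and a bounded interaction force, $k=2$ is already enough. A binary control only has to be correct along its own trajectories, and it can mark these trajectories at almost no cost. A small oscillating force $\delta\,c(t)\cos(nx_1)e_1$ imprints a ripple on the density. From this ripple a *linear* functional of $\mu_t$ recovers, up to a small error, the *product* $c(t)\int\varphi\,d\mu_t$. Iterating this operation gives all polynomials in the moments of $\mu_t$, and then also a memory of $\mu_0$.

Lowering the order of an interaction by fast auxiliary variables is a known idea. It is used to replace higher-molecular reactions by bimolecular ones (see [12]), and in the perturbation gadgets of [9]. Those constructions enlarge the system. Here the state space and the diffusion are prescribed, and the auxiliary variables are found inside the density. Our memory uses continuous rounding, a standard device of analog computation (see [5]). Related results on the expressive power of nonlocal dynamics are the realization of finite-dimensional vector fields in nonlocal parabolic equations [7], and the steering of finitely many measures to prescribed endpoints by one attention flow [8]. For (1.2) we need to track the whole trajectory and the control itself, for a compact family of data.

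Section 2 collects the basic properties of (1.1). In Section 3 we prove the approximation theorem (Theorem 3.2). In Section 4 we deduce that binary controls have arbitrarily small regret on compact sets of data, on average in general and uniformly under uniqueness (Theorem 4.1). Neither result needs convexity, a short horizon, or continuity of $P$. In Section 5, for smooth rapidly decaying interactions and short horizons, we show that the kernels must become large. We also show that, under a fixed growth bound on the control, they cannot have the symmetric gradient structure of (IC) and (FH) (Theorem 5.3).

## 2 Existence and stability of controlled dynamics

Throughout the paper we assume:

**(H)** $\sigma,\gamma,T>0$, and $b(x,y):=P(x,y)(y-x)$ is bounded and Borel.

This includes the Hegselmann–Krause function $P=\mathbf 1_{\{|x-y|\le\kappa\}}$.

Let $\mathcal M$ be the space of probability measures on $\mathbb R^d$ with the narrow topology, and let $\mathcal W_q$ be the Wasserstein distances. The space $\mathcal M_2$ of measures with $m_2(\mu):=\int|x|^2d\mu<\infty$ carries the distance $\mathcal W_2$. We write $\|\cdot\|$ for the total variation norm, and identify a measure with its density when it has one. The class $C_b^\infty$ consists of the smooth functions that are bounded together with each derivative. For bounded controls we use the norm

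$$\|f\|_*=\int_0^T\!\!\int|f(x,t)|e^{-|x|}\,dx\,dt.$$

**Definition 2.1.** A pair $(\mu,f)$ is *admissible* if $\mu\in C([0,T];\mathcal M)$, $f$ is Borel, $\int_0^T\!\int|f|^2d\mu_tdt<\infty$, and (1.1) holds in distributions. The infimum $J^*$ is taken over these pairs. A *feedback* is a bounded Borel field $F(x,t,\mu)$ that is Lipschitz in $\mu$ for $\|\cdot\|$, uniformly in $(x,t)$.

Bounded controls are feedbacks, and so are the fields (1.4) with bounded Borel kernels.

We use two representations of an admissible pair. Put $v=\mathcal P[\mu]+f$. By the superposition principle [13, Theorem 2.5], there is a weak solution of

$$dX_t=v(X_t,t)\,dt+\sqrt{2\sigma}\,dB_t\tag{2.1}$$

with marginals $\mu_t$. Next, let $G_t$ be the kernel of $e^{\sigma t\Delta}$. Then

$$\mu_t=G_t*\mu_0-\int_0^t\nabla\cdot G_{t-s}*(v_s\mu_s)\,ds.\tag{2.2}$$

Since $\|\nabla G_t\|\le Ct^{-1/2}$, the integral converges in $L^1$ for a.e. $t$, and for all $t$ if $f$ is bounded. Using also $\|\nabla^2G_t\|\le Ct^{-1}$, we get

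$$\|\mu_t(\cdot+h)-\mu_t\|\le \frac{C|h|}{\sqrt t}+C\int_0^t\min\Big\{\frac1{\sqrt{t-s}},\frac{|h|}{t-s}\Big\}\|v_s\mu_s\|\,ds.\tag{2.3}$$

**Lemma 2.2.** *Let $\mathcal C\subset\mathcal M$ be compact and let $R>0$.*

*(i) For each feedback $F$ and each $\mu_0\in\mathcal M$ there is a unique admissible pair with $f=F(\cdot,t,\mu_t)$, called the closed loop. For $t>0$, $\mu_t$ has an a.e. positive density, which depends continuously in $L^1$ on $\mu_0$.*

*(ii) If $(\nu,g)$ is admissible, $\nu_0=\mu_0$ and $|g|\le R$, then*

$$\sup_t\|\nu_t-\mu_t\|\le C\Big(\int_0^T\!\!\int|g-F(\cdot,t,\nu_t)|\,d\nu_t\,dt\Big)^{1/3}.$$

*The constant depends only on $R$, the data in (H), and the bound and Lipschitz constant of $F$.*

*(iii) The measures $\mu_t$, $0\le t\le T$, of all admissible pairs with $\mu_0\in\mathcal C$ and $|f|\le R$ have compact closure $\mathcal D_R$ in $\mathcal M$. They satisfy $\mathcal W_1(\mu_t,\mu_s)\le C|t-s|^{1/2}$. For each $\tau>0$, those with $t\ge\tau$ form a relatively compact subset of $L^1$.*

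*(iv) The cost $J(\mu_0,f)$ of the trajectory with datum $\mu_0$ and control $f$ is continuous on $\mathcal M_2\times(\{|f|\le R\},\|\cdot\|_*)$.*

*Proof.* Let $\mu$ be a closed loop of $F$, and let $(\nu,g)$ be admissible with $g$ bounded. Subtracting the two formulas (2.2) gives

$$\|\nu_t-\mu_t\|\le\|G_t*(\nu_0-\mu_0)\|+C\int_0^t\frac{\|\nu_s-\mu_s\|+e(s)}{\sqrt{t-s}}\,ds,\tag{2.4}$$

where $e(s)=\int|g-F(\cdot,s,\nu_s)|\,d\nu_s$. Hölder's inequality with exponents $3/2$ and $3$, followed by the singular Gronwall lemma, yields (ii) and uniqueness. If $\nu_0\to\mu_0$ narrowly, the first term of (2.4) tends to zero boundedly for $t>0$. This gives the continuity in (i).

For existence, freeze the curve of measures in the drift and solve (2.1) by Girsanov's theorem. By (2.2), the resulting map is a contraction for the distance $\sup_te^{-Lt}\|\mu_t-\nu_t\|$ when $L$ is large. Girsanov's theorem also gives positivity.

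Tightness and the estimate in (iii) follow from (2.1). Compactness in $L^1$ follows from (2.3) and the Kolmogorov–Riesz theorem. The resulting uniform integrability implies that, uniformly over these curves and over fields with $|g|,|g'|\le R$,

$$\int_0^T\!\!\int|g-g'|\,d\mu_t\,dt\to0\qquad\text{as }\|g-g'\|_*\to0.\tag{2.5}$$

Along a convergent sequence in (iv), (2.4) and (2.5) give convergence of the densities in $L^1$ for each $t>0$. By (2.1), the variables $|X_t|^2$ are uniformly integrable. Hence both terms of the cost converge. ∎

**Lemma 2.3.** *(i) Let $(\mu^n,f^n)$ be admissible with bounded costs, and let $\mu_0^n\to\mu_0$ in $\mathcal M_2$. Along a subsequence, $\mu^n\to\mu$ in $L^1(\mathbb R^d\times(0,T))$, where $(\mu,f)$ is an admissible pair starting at $\mu_0$ and $J(\mu,f)\le\liminf J(\mu^n,f^n)$.*

*(ii) For $\mu_0\in\mathcal M_2$, $J^*(\mu_0)$ is the infimum of $J(\mu_0,f)$ over bounded controls.*

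*Consequently $J^*$ is attained, and it is continuous on $\mathcal M_2$.*

*Proof.* (i) By (2.1), the curves have bounded second moments and are equicontinuous for $\mathcal W_1$. So a subsequence converges narrowly at every time. Its spatial mollifications converge in $L^1$. The time integral of (2.3) tends to zero with $h$, uniformly in $n$, so $\mu^n$ itself converges in $L^1$. Therefore $\mathcal P[\mu^n]\mu^n\to\mathcal P[\mu]\mu$ in $L^1$.

The fields $f^n$ are bounded in $L^2(\mu^n_tdt)$. Along a subsequence, $f^n\mu^n$ thus converges in distributions to some $f\mu$, and the $L^2$ norms are lower semicontinuous [4, Theorem 5.4.4]. The second moments are lower semicontinuous too.

(ii) Given an admissible pair, take $X$ as in (2.1) and put

$$\alpha_t=f(X_t,t),\qquad X^n_t=X_t-\int_0^t\alpha_s\mathbf 1_{\{|\alpha_s|>n\}}ds.$$

The marginals $\mu^n$ of $X^n$ solve (1.1) with the bounded control

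$$f^n(x,t)=\mathbb E\big[\alpha_t\mathbf 1_{\{|\alpha_t|\le n\}}+\mathcal P[\mu_t](X_t)-\mathcal P[\mu^n_t](X^n_t)\,\big|\,X^n_t=x\big].$$

We have $X_t^n\to X_t$ in $L^2$, uniformly in $t$, and the costs are bounded. By (i), $\mu^n\to\mu$ in $L^1$.

Approximate $\mathcal P[\mu]$ in $L^2(\mu_tdt)$ by a bounded continuous field. By the $L^1$ convergence, the error in $L^2(\mu_t^ndt)$ is asymptotically the same. Hence $\mathcal P[\mu_t](X_t)-\mathcal P[\mu_t^n](X_t^n)\to0$ in $L^2(d\mathbb P\,dt)$. Jensen's inequality gives $\limsup J(\mu^n,f^n)\le J(\mu,f)$.

Finally, (i) gives attainment and lower semicontinuity of $J^*$. Upper semicontinuity follows from (ii) and Lemma 2.2(iv). ∎

## 3 Universality of binary controls

### 3.1 Multiplication by ripples

For an amplitude $\delta>0$ and a frequency $n\in\mathbb N$, consider controls of the form

$$f(x,t)=a(x,t)+\delta\sum_{j=1}^rc_j(t)\cos(jnx_1)\,e_1,\qquad |a|,\ |\nabla a|,\ |c_j|\le R.\tag{3.1}$$

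Here $x_1$ is the first coordinate and $e_1$ is the first basis vector. No regularity in time is required. For $\varphi\in C_b^\infty$ define the linear functionals

$$Z_j^\varphi(\mu)=\frac{2\sigma jn}{\delta}\int\varphi(x)\sin(jnx_1)\,d\mu(x).\tag{3.2}$$

**Lemma 3.1.** *Fix a compact set $\mathcal C\subset\mathcal M$, a time $\tau>0$, and $R,r,\delta,\varphi$. There is a sequence $\omega_n\to0$ with the following property. Let $n\ge2/\tau$, and let $(\mu,f)$ be admissible on an interval $[0,t_*]\subset[0,T]$, with $\mu_0\in\mathcal C$ and $f$ as in (3.1). Then*

$$\big|Z_j^\varphi(\mu_t)-\bar c_j(t)\langle\varphi,\mu_t\rangle\big|\le\omega_n\qquad(\tau\le t\le t_*,\ 1\le j\le r),$$

*where $\bar c_j(t)$ is an average of $c_j$ with respect to a probability density on $[t-1/n,t]$.*

*Proof.* Put $N=jn$, $\lambda=\sigma N^2$, $z(t)=Z_j^\varphi(\mu_t)$ and $v=\mathcal P[\mu]+f$. The field $v$ is bounded independently of $n$. Testing (1.1) with $\varphi\sin(Nx_1)$ gives

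$$z'=-\lambda z+\frac{2\lambda}{\delta}\int\cos(Nx_1)\big(2\sigma\partial_1\varphi+\varphi\, v\cdot e_1\big)\,d\mu_t+O(n).$$

For $t\ge\tau/2$, the functions

$$\varphi\mu_t\qquad\text{and}\qquad\big(2\sigma\partial_1\varphi+\varphi\,(\mathcal P[\mu_t]+a)\cdot e_1\big)\mu_t$$

lie in a fixed compact subset of $L^1$. Indeed, the densities $\mu_t$ do by Lemma 2.2(iii), the map $\mu\mapsto\mathcal P[\mu]\mu$ is continuous on $L^1$, and the fields $a(\cdot,t)$ are bounded and relatively compact for locally uniform convergence.

The Riemann–Lebesgue lemma holds uniformly on compact subsets of $L^1$. Moreover,

$$2\cos(jnx_1)\cos(lnx_1)=\cos((j-l)nx_1)+\cos((j+l)nx_1),$$

and only $l=j$ produces a term of frequency zero. Hence

$$z'=\lambda\big(-z+c_j(t)\langle\varphi,\mu_t\rangle+o(1)\big)\qquad\text{for a.e. }t\in[\tau/2,t_*],$$

uniformly over all the pairs considered.

Solve this equation on $[t-1/n,t]$. The initial value contributes at most $Cne^{-\sigma n}$. The weight $\lambda e^{-\lambda(t-s)}$ has mass $1-o(1)$ on this interval, and $\langle\varphi,\mu_s\rangle=\langle\varphi,\mu_t\rangle+O(1/n)$ there. The claim follows. ∎

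### 3.2 The approximation theorem

A *plan* on a compact set $\mathcal C\subset\mathcal M$ is a uniformly bounded family $(f^{\mu_0})_{\mu_0\in\mathcal C}$ of Borel controls such that $\mu_0\mapsto f^{\mu_0}$ is continuous for $\|\cdot\|_*$. By Lemma 2.2(i), the closed loops of any feedback form a plan. A general plan need not come from a feedback, because it may remember the initial datum.

**Theorem 3.2.** *Assume (H). Let $(f^{\mu_0})$ be a plan on a compact set $\mathcal C\subset\mathcal M$, with $|f^{\mu_0}(x,t)|\le M(x)$ for a bounded continuous function $M$. For every $\varepsilon>0$ there is a kernel*

$$K(x,y,t)=\sum_{l=1}^Lu_l(x,t)\,h_l(y),\qquad u_l,h_l\in C_b^\infty,$$

*whose closed loop $(\nu,g)$ from any $\mu_0\in\mathcal C$ satisfies*

$$|g(x,t)|\le M(x)+\varepsilon,\qquad\|g-f^{\mu_0}\|_*\le\varepsilon,\qquad\sup_t\|\nu_t-\mu^f_t\|\le\varepsilon.$$

*Here $\mu^f$ is the trajectory from $\mu_0$ with control $f^{\mu_0}$.*

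*Proof.* By (2.5) and Lemma 2.2(ii), it suffices to prove the first two estimates, with $\varepsilon$ replaced by a fixed multiple of it.

• **(Reduction to finitely many controls).** Cover $\mathcal C$ by finitely many open sets on which the plan varies by at most $\varepsilon$. Let $\chi_1,\dots,\chi_r$ be a subordinate continuous partition of unity. Truncating and mollifying one control from each set, we obtain $f_j\in C_b^\infty$ with

$$|f_j|\le M+\varepsilon,\qquad\Big\|f^{\mu_0}-\sum_j\chi_j(\mu_0)f_j\Big\|_*\le2\varepsilon.\tag{3.3}$$

Put $R_1=r(\sup M+\varepsilon+1)+1$ and $\mathcal D=\mathcal D_{R_1}$. Extend each $\chi_j$ to a continuous function $\mathcal D\to[0,1]$.

A *moment polynomial* is a polynomial in finitely many moments $\langle\varphi,\mu\rangle$, with $\varphi\in C_c^\infty$ and $|\varphi|\le1$. By the Stone–Weierstrass theorem, moment polynomials are dense in $C(\mathcal D)$.

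• **(Memory).** We construct a nonlinear feedback that retains the numbers $\chi_j(\mu_0)$. Choose $\eta$ with $1/\eta\in\mathbb N$ and $r\eta\,(3\sup M+3\varepsilon+1)\le\varepsilon$. Then choose:

- moment polynomials $\theta_j$ with $0\le\theta_j\le1$ and $|\theta_j-\chi_j|\le\eta$ on $\mathcal D$;
- a time $\tau\in(0,T/2)$ such that $|\chi_j(\mu_t)-\chi_j(\mu_0)|\le\eta$ for $t\le2\tau$, along every trajectory from $\mathcal C$ with control bounded by $R_1$, which is possible by Lemma 2.2(iii);
- a smooth $\rho:[0,T]\to[0,1]$, equal to $0$ on $[0,\tau]$ and to $1$ on $[2\tau,T]$;
- a nondecreasing Lipschitz $S:\mathbb R\to[0,1]$, equal to $l\eta$ on $[l\eta-\eta/3,\,l\eta+\eta/3]$ for $l=0,\dots,1/\eta$.

Use (3.2) with $\delta=\eta$ and $\varphi=1$, and set

$$c_j(t,\mu)=(1-\rho(t))\,S(\theta_j(\mu))+\rho(t)\,S(Z^1_j(\mu)),$$

$$F(x,t,\mu)=\sum_{j=1}^rc_j(t,\mu)\big(f_j(x,t)+\eta\cos(jnx_1)e_1\big).$$

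This is a feedback with $|F|\le R_1-1$. Its closed loops have the form (3.1), with a bound independent of $n$. Fix $n\ge2/\tau$ so that $\omega_n\le\eta/4$ in Lemma 3.1.

Let $\mu$ be the closed loop from $\mu_0\in\mathcal C$. Let $I_j$ be the smallest closed interval with endpoints in $\eta\mathbb Z$ that contains $[\chi_j(\mu_0)-2\eta,\chi_j(\mu_0)+2\eta]\cap[0,1]$. The function $S$ maps the $\eta/3$-neighbourhood of $I_j$ into $I_j$. In particular, $S(\theta_j(\mu_t))\in I_j$ for $t\le2\tau$.

We claim that $c_j(t,\mu_t)\in I_j$ for all $t$. Let $[0,t_*]$ be the maximal interval on which this holds, so that $t_*\ge\tau$. By Lemma 3.1 and the convexity of $I_j$, the number $Z_j^1(\mu_{t_*})$ is within $\eta/4$ of $I_j$. If $t_*<T$, then $Z_j^1(\mu_t)$ stays within $\eta/3$ of $I_j$ for some time after $t_*$. During that time $c_j(t,\mu_t)\in I_j$, contradicting maximality.

Thus $|c_j(t,\mu_t)-\chi_j(\mu_0)|\le3\eta$, and

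$$\Big|F(x,t,\mu_t)-\sum_j\chi_j(\mu_0)f_j(x,t)\Big|\le\varepsilon\qquad\text{for all }x,t.\tag{3.4}$$

From now on $F$, including its frequency $n$, is fixed.

• **(Construction of the binary kernel).** Let $0<\kappa<\min\{1/3,T/4\}$. The feedback $F$ is a finite sum of $C_b^\infty$ fields multiplied by continuous functions of $\mu$. Hence there is a field

$$\widetilde F(x,t,\mu)=\sum_\alpha u_\alpha(x,t)\,\Pi_\alpha(\mu),\qquad u_\alpha\in C_b^\infty,$$

with $|F-\widetilde F|\le\kappa$ for $\mu\in\mathcal D$. Here $\alpha$ runs over all words of length $|\alpha|\le q$ in a finite alphabet, and

$$\Pi_\emptyset=1,\qquad\Pi_{\alpha i}(\mu)=\Pi_\alpha(\mu)\langle\varphi_i,\mu\rangle,\qquad \varphi_i\in C_c^\infty,\quad|\varphi_i|\le1.$$

Number these words by $j(\alpha)\in\{1,\dots,r'\}$. Now use (3.2) with amplitude $\delta=\kappa/(2r')$ and a new frequency $n'$, and put

$$z_\emptyset(\mu)=\langle1,\mu\rangle,\qquad z_{\alpha i}(\mu)=Z^{\varphi_i}_{j(\alpha)}(\mu).$$

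Take smooth functions $\rho_1,\rho_2:[0,T]\to[0,1]$. Let $\rho_1$ equal $0$ on $[0,\kappa]$ and $1$ on $[2\kappa,T]$, and let $\rho_2$ equal $0$ on $[0,3\kappa]$ and $1$ on $[4\kappa,T]$. Define

$$\mathcal K[\mu](x,t)=\sum_\alpha\rho_1(t)\,z_\alpha(\mu)\Big(\rho_2(t)u_\alpha(x,t)+\delta\cos\big(j(\alpha)n'x_1\big)e_1\Big).\tag{3.5}$$

Each $z_\alpha$ is integration against a $C_b^\infty$ function. So (3.5) is a binary control with a kernel of the stated form.

• **(The ripples compute the monomials).** Let $(\nu,g)$ be the closed loop of (3.5) from $\mu_0\in\mathcal C$, and put $c_\alpha(t)=\rho_1(t)z_\alpha(\nu_t)$. These functions are continuous and vanish on $[0,\kappa]$. Let $[0,t_*]$ be the maximal interval on which $|c_\alpha|\le2$ for all $\alpha$.

On this interval $g$ has the form (3.1), with a bound independent of $n'$. Lemma 3.1 gives

$$\big|z_{\alpha i}(\nu_t)-\bar c_\alpha(t)\langle\varphi_i,\nu_t\rangle\big|\le\omega_{n'}\qquad(\kappa\le t\le t_*).\tag{3.6}$$

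By induction on the length, $|c_\alpha|\le1+|\alpha|\omega_{n'}$ on $[0,t_*]$. For large $n'$ this is less than $2$, and so $t_*=T$.

The functions $t\mapsto\Pi_\alpha(\nu_t)$ are Lipschitz, uniformly in $n'$ and $\mu_0$. A second induction in (3.6) therefore gives

$$z_\alpha(\nu_t)=\Pi_\alpha(\nu_t)+o(1)\qquad\text{on }[2\kappa+|\alpha|/n',\,T]$$

as $n'\to\infty$, uniformly in $\mu_0$. The oscillating part of $g$ is bounded by $2r'\delta=\kappa$. We may thus fix $n'$ so that

$$|g(x,t)-\rho_2(t)\widetilde F(x,t,\nu_t)|\le2\kappa\qquad\text{for all }x,t,\mu_0.$$

As long as $|g|\le R_1$ we have $\nu_t\in\mathcal D$, and hence

$$|g(x,t)-\rho_2(t)F(x,t,\nu_t)|\le3\kappa.\tag{3.7}$$

This implies $|g|\le R_1-1+3\kappa<R_1$. Since $\sup_x|g(x,t)|$ is continuous in $t$ and vanishes at $t=0$, (3.7) holds on all of $[0,T]$.

• **(Conclusion).** Lemma 2.2(ii) and (3.7) give $\sup_t\|\nu_t-\mu_t\|\le C_F\kappa^{1/3}$, where $\mu$ is the closed loop of $F$. The constant depends on $F$, but not on $\kappa$ or on the kernel (3.5). Since $F$ is Lipschitz in $\mu$, (3.4) and (3.7) yield, for small $\kappa$,

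$$\Big|g-\rho_2\sum_j\chi_j(\mu_0)f_j\Big|\le2\varepsilon.$$

By (3.3), $|g|\le M+3\varepsilon$ and $\|g-f^{\mu_0}\|_*\le C(\varepsilon+\kappa)$. We take $\kappa\le\varepsilon$. ∎

**Remark 3.3.** For $P=0$, the theorem concerns general McKean–Vlasov equations with diffusion $\sigma\Delta$ and a bounded drift that is Lipschitz in total variation. Each of them is a limit of equations with smooth time-dependent pair interactions, uniformly on compact sets of initial data. This does not contradict the linearity of $\mathcal K$, since the comparison (3.7) is made only along the trajectories that $\mathcal K$ produces.

## 4 Quasi-optimality of binary controls

Let $\mathcal R(F,\mu_0)$ denote the regret of the closed loop of a feedback $F$ from $\mu_0$. We use the same notation for kernels.

**Theorem 4.1.** *Assume (H). Let $\mathcal C\subset\mathcal M_2$ be compact and let $\varepsilon>0$.*

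*(a) For every feedback $F$, in particular for every $k$-body control with a bounded Borel kernel, there is a binary kernel $K\in C_b^\infty$ with $|\mathcal R(K,\cdot)-\mathcal R(F,\cdot)|\le\varepsilon$ on $\mathcal C$.*

*(b) For every Borel probability measure $\pi$ on $\mathcal C$, there is a binary kernel $K\in C_b^\infty$ with $\int\mathcal R(K,\mu_0)\,d\pi(\mu_0)\le\varepsilon$.*

*(c) If the optimal trajectory from each $\mu_0\in\mathcal C$ is unique, there is a binary kernel $K\in C_b^\infty$ with $\sup_{\mu_0\in\mathcal C}\mathcal R(K,\mu_0)\le\varepsilon$.*

*Proof.* The narrow and $\mathcal W_2$ topologies agree on $\mathcal C$. By Theorem 3.2, Lemma 2.2(iv) and compactness, the cost of any plan is a uniform limit on $\mathcal C$ of costs of binary controls. This proves (a). For (b) and (c) it remains to construct plans with small regret.

Given $\varepsilon_1>0$, Lemmas 2.2(iv) and 2.3 provide a finite open cover $O_1,\dots,O_r$ of $\mathcal C$ and bounded controls $f_j$ such that

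$$J(\mu_0,f_j)\le J^*(\mu_0)+\varepsilon_1\qquad\text{for }\mu_0\in O_j.\tag{4.1}$$

• **(Average regret).** Choose disjoint compact sets $\mathcal C_j\subset O_j$ whose union has $\pi$-measure at least $1-\varepsilon_2$. Choose a continuous partition of unity with $\chi_j=1$ on $\mathcal C_j$. The plan $\sum_j\chi_j(\mu_0)f_j$ has regret at most $\varepsilon_1$ on this union. Elsewhere its regret is bounded independently of $\varepsilon_2$. Taking $\varepsilon_1$ and then $\varepsilon_2$ small proves (b).

• **(Uniform regret).** We may assume $\varepsilon\le1$. There is $\varepsilon_1\in(0,\varepsilon]$ such that any two trajectories from the same point of $\mathcal C$, both with regret at most $\varepsilon_1$, are within $\varepsilon$ in $L^1(\mathbb R^d\times(0,T))$. Otherwise Lemma 2.3 would produce two distinct optimal trajectories from some point of $\mathcal C$.

Use this $\varepsilon_1$ in (4.1), and let $(\chi_j)$ be a partition of unity subordinate to $(O_j)$. Let $\mu^j$ be the trajectory from $\mu_0$ with control $f_j$. Define

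$$\mu=\sum_j\chi_j(\mu_0)\mu^j,\qquad f^{\mu_0}=\sum_j\frac{\chi_j(\mu_0)\mu^j}{\mu}\big(f_j+\mathcal P[\mu^j-\mu]\big).$$

Summing the equations for the $\mu^j$ shows that $(\mu,f^{\mu_0})$ is admissible. The controls are bounded by $\max_j\|f_j\|_\infty+2\|b\|_\infty$. By the positivity and continuity in Lemma 2.2(i), they form a plan.

If $\chi_j(\mu_0)>0$, then $\int_0^T\|\mathcal P[\mu_t^j-\mu_t]\|_\infty^2dt\le2\|b\|_\infty^2\varepsilon$. By (4.1), $\int_0^T\!\int|f_j|^2d\mu^j_tdt\le2(\max_{\mathcal C}J^*+1)/\gamma$. The Jensen and Cauchy–Schwarz inequalities now give

$$J(\mu,f^{\mu_0})\le\sum_j\chi_j(\mu_0)J(\mu^j,f_j)+C\sqrt\varepsilon\le J^*(\mu_0)+\varepsilon+C\sqrt\varepsilon,$$

with $C$ independent of $\varepsilon$. This proves (c). ∎

## 5 Lower bounds along the hierarchy

In this section we assume in addition:

**(H′)** $P(x,y)=p(x-y)$, where $p$ is an even Schwartz function and $p\not\equiv0$.

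This includes smooth bounded confidence models. We have $b(x,y)=\beta(x-y)$, where $\beta(z)=-p(z)z$ is odd.

### 5.1 The optimal control for short horizons

The first lemma is a standard short-time analysis of the optimality system (compare [1, Section 3]), in the form that we need.

**Lemma 5.1.** *There is $T_1\in(0,1]$ such that the following holds for $T\le T_1$. From each $\mu_0^*\in\mathcal M_2$ there is an admissible pair $(\mu^*,f^*)$ with*

$$f^*=-\frac{\nabla\psi}\gamma,\qquad\psi=\frac{a(t)}2|x|^2+w(x,t),\qquad a(t)=\sqrt\gamma\tanh\frac{T-t}{\sqrt\gamma}.$$

*The function $w$ and its spatial derivatives up to order three are continuous and bounded by $1$. In this norm $w$ is $\mathcal W_1$-Lipschitz in $\mu_0^*$. For every admissible $(\mu,f)$ with $\mu_0\in\mathcal M_2$, writing $\mathcal E=\int_0^T\!\int|f-f^*|^2d\mu_tdt$, we have*

$$\sup_t\mathcal W_q(\mu_t,\mu_t^*)\le C\big(\mathcal W_q(\mu_0,\mu_0^*)+\sqrt{T\mathcal E}\big),\qquad q=1,2,\tag{5.1}$$

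$$\Big|J(\mu,f)-J(\mu^*,f^*)-\langle\psi(\cdot,0),\mu_0-\mu_0^*\rangle-\frac\gamma2\mathcal E\Big|\le\frac\gamma4\mathcal E+C\,\mathcal W_1(\mu_0,\mu_0^*)^2.\tag{5.2}$$

*In particular $\mu^*$ is the unique optimal trajectory. If $\mu_0=\mu_0^*$, the regret of $(\mu,f)$ lies between $\gamma\mathcal E/4$ and $3\gamma\mathcal E/4$.*

*Proof.* For any $w$ in the stated unit ball, the control $-(ax+\nabla w)/\gamma$ is Lipschitz in $x$ and defines a trajectory $\mu^*[w]$. Couple its process to (2.1), using the same Brownian motion and optimally coupled initial values. Gronwall's lemma gives (5.1).

Put $\Gamma(x,y,t)=\beta(x-y)\cdot(\nabla\psi(x,t)-\nabla\psi(y,t))$. This function is symmetric in $(x,y)$ and bounded in $C_b^2(\mathbb R^{2d})$. We require

$$-\partial_t\psi-\sigma\Delta\psi+\frac{|\nabla\psi|^2}{2\gamma}=\frac{|x|^2}2+\int\Gamma\,d\mu_t^*(y),\qquad\psi(\cdot,T)=0.\tag{5.3}$$

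Since $-a'+a^2/\gamma=1$, this is equivalent to

$$-\partial_tw-\sigma\Delta w+\frac a\gamma\,x\cdot\nabla w=\sigma d\,a-\frac{|\nabla w|^2}{2\gamma}+\int\Gamma\,d\mu_t^*[w](y),\qquad w(\cdot,T)=0.$$

The right side is bounded in $C_b^2$. In that norm it is Lipschitz in $w$ and in $\mu_0^*$, by (5.1) and because the $x$-derivatives of $\Gamma$ up to order two are Lipschitz in $y$. The Ornstein–Uhlenbeck propagator of the left side, over a time $s$, maps $C_b^2$ to $C_b^3$ with norm at most $Cs^{-1/2}$. Hence Duhamel's formula defines a map whose size and Lipschitz constant on the unit ball are $O(\sqrt T)$. For small $T$ it has a unique fixed point, which is Lipschitz in $\mu_0^*$.

Now differentiate $\langle\psi,\mu_t\rangle$ and $\langle\psi,\mu_t^*\rangle$. Using (5.3) and $\int\nabla\psi\cdot\mathcal P[\mu]\,d\mu=\frac12\int\Gamma\,d\mu^{\otimes2}$, we find

$$J(\mu,f)-J(\mu^*,f^*)=\langle\psi(\cdot,0),\mu_0-\mu_0^*\rangle+\frac\gamma2\mathcal E+\frac12\int_0^T\!\!\int\Gamma\,d(\mu_t-\mu_t^*)^{\otimes2}\,dt.$$

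The inner integral is at most $C\|\nabla_x\nabla_y\Gamma\|_\infty\mathcal W_1(\mu_t,\mu_t^*)^2$ in absolute value. So (5.1) gives (5.2) for small $T$. ∎

Let $\mathcal N$ be the standard Gaussian measure. For $z\in\mathbb R^d$ put $\nu_z=\delta_z+\delta_{-z}-2\delta_0$, and consider the segment of initial data

$$\mu^\theta=\tfrac12\mathcal N+\tfrac12\delta_0+\tfrac\theta4\nu_z,\qquad0\le\theta\le1.\tag{5.4}$$

**Lemma 5.2.** *For every $k\ge2$ there are $z\in\mathbb R^d$ and $T_0\in(0,T_1]$ such that, for $0<T\le T_0$, the function $\Phi(\theta)=J^*(\mu^\theta)$ is not a polynomial of degree at most $k$.*

*Proof.* • **(Expansion in time).** Let $\mathcal A_n$ be the space of functionals $U(\mu)=c\,m_2(\mu)+\int u\,d\mu^{\otimes n}$. Here $u(y_1,\dots,y_n)$ is a linear combination of products, possibly empty, of Schwartz functions of the differences $y_i-y_j$. Write $DU=\nabla_x\frac{\delta U}{\delta\mu}$, and set

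$$\mathsf AU=\int\nabla\cdot DU\,d\mu,\qquad\mathsf LU=\int\mathcal P[\mu]\cdot DU\,d\mu,\qquad\mathsf Q(U,U')=\int DU\cdot DU'\,d\mu.$$

The class of integrands is stable under derivatives, products and the operator $\sum_iy_i\cdot\nabla_i$. Also $\mathsf Lm_2=\int\beta(y_1-y_2)\cdot(y_1-y_2)\,d\mu^{\otimes2}$. Therefore

$$\mathsf A\mathcal A_n\subset\mathcal A_n,\qquad\mathsf L\mathcal A_n\subset\mathcal A_{n+1},\qquad\mathsf Q(\mathcal A_i,\mathcal A_j)\subset\mathcal A_{i+j-1}.$$

Define $V_1=m_2/2$ and

$$(n+1)V_{n+1}=\sigma\mathsf AV_n+\mathsf LV_n-\frac1{2\gamma}\sum_{i+j=n,\ i,j\ge1}\mathsf Q(V_i,V_j).$$

By induction, $V_n\in\mathcal A_n$ and $V_{n+1}-\mathsf L^nV_1/(n+1)!\in\mathcal A_n$.

The sum $V(s,\mu)=\sum_{n=1}^{k+1}s^nV_n(\mu)$ satisfies

$$\partial_sV=\tfrac12m_2+\sigma\mathsf AV+\mathsf LV-\tfrac1{2\gamma}\mathsf Q(V,V)+O\big(s^{k+1}(1+m_2)\big).$$

Differentiating $V(T-t,\mu_t)$ along an admissible pair thus gives

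$$J(\mu,f)=V(T,\mu_0)+\frac\gamma2\int_0^T\!\!\int\Big|f+\frac{DV}\gamma\Big|^2d\mu_t\,dt+O\Big(T^{k+2}\big(1+\sup_tm_2(\mu_t)\big)\Big).$$

Apply this to the optimal pair, and to the closed loop of $-DV/\gamma$, which is Lipschitz in $x$ and in $\mathcal W_1$. Both have bounded second moments. We obtain $\Phi(\theta)=V(T,\mu^\theta)+O(T^{k+2})$, uniformly in $\theta$.

On the segment (5.4), the elements of $\mathcal A_k$ are polynomials of degree at most $k$. Moreover $\mathsf L^km_2=\int u_k\,d\mu^{\otimes(k+1)}$, where

$$u_0=|y_1|^2,\qquad u_n=\sum_{i=1}^n\beta(y_i-y_{n+1})\cdot\nabla_iu_{n-1}.$$

The difference of $\Phi$ of order $k+1$ and step $1/(k+1)$ therefore equals

$$c_kT^{k+1}\int u_k\,d\nu_z^{\otimes(k+1)}+O(T^{k+2}),\qquad c_k>0.$$

It remains to find $z$ for which this integral is nonzero.

• **(Three agents with signed masses).** Let $z(t)$, $t\in\mathbb R$, solve

$$\dot z=\beta(2z)-2\beta(z)=2\big(p(z)-p(2z)\big)z.$$

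Since $\beta$ is odd, each atom of $\nu_{z(t)}$ moves with the velocity $\mathcal P[\nu_{z(t)}]$. By the definition of $u_k$,

$$\frac{d^k}{dt^k}\,2|z(t)|^2=\int u_k\,d\nu_{z(t)}^{\otimes(k+1)}.$$

Suppose that the integral vanishes for every $z$. Then $|z(t)|^2$ is a polynomial along every orbit. Each orbit lies on a ray, where the equation is scalar and autonomous, so this polynomial is monotone. A nonnegative monotone polynomial on $\mathbb R$ is constant. Hence $p(z)=p(2z)$ for all $z$, and the decay of $p$ forces $p\equiv0$. This contradicts (H′). ∎

### 5.2 Size and reciprocity of the kernel

We call a binary kernel *reciprocal* if $K=\nabla_xW$ a.e. for a Borel function $W(x,y,t)=W(y,x,t)$ that is locally Lipschitz in $(x,y)$, with $|\nabla W|\le C(1+|x|+|y|)$ for some $C$.

Both kernels of [1] are reciprocal in continuous time. For (IC), $W$ is a multiple of $|x|^2+|y|^2$. For (FH), $W$ is a multiple of the two-agent value function, which is symmetric because the agents are identical.

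For unbounded kernels, the lower bounds below apply to any choice of admissible closed loops. The regret is $+\infty$ if there is none.

**Theorem 5.3.** *Assume (H) and (H′), and let $k\ge2$. Take $z$ and $T\le T_0$ as in Lemma 5.2, and put $\mathcal R(K)=\sup_\theta\mathcal R(K,\mu^\theta)$.*

*(a) There is $c>0$ such that every Borel $k$-body kernel with $|K|\le\Lambda(1+|x|)$, $\Lambda\ge1$, has $\mathcal R(K)\ge c\Lambda^{-2}$.*

*(b) For every $M>0$ there is $c_M>0$ such that $\mathcal R(K)\ge c_M$ for every reciprocal binary kernel whose closed loops from the data (5.4) satisfy*

$$|\mathcal K[\mu_t](x,t)|\le M(1+|x|).\tag{5.5}$$

*(c) For some $M$, the infimum of $\mathcal R(K)$ over binary kernels $K\in C_b^\infty$ satisfying (5.5) is zero.*

*Proof.* Let $\psi^\theta$ and $f^{*\theta}$ correspond to $\mu^\theta$ in Lemma 5.1, and put $h(\theta)=\frac14\langle\psi^\theta(\cdot,0),\nu_z\rangle$. This function is continuous. Applying (5.2) to the control $f^{*\theta}$ started from $\mu^{\theta'}$ gives

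$$\Phi(\theta')\le\Phi(\theta)+(\theta'-\theta)h(\theta)+C|\theta'-\theta|^2.$$

Exchanging $\theta$ and $\theta'$ shows that $\Phi'=h$. By Lemma 5.2, $h$ is not a polynomial of degree at most $k-1$.

• **(Size).** Some divided difference of $h$ of order $k$ is nonzero. So there are points $\theta_0,\dots,\theta_k$ and weights $\lambda_i$ that annihilate all polynomials of degree at most $k-1$, while $\sum_i\lambda_ih(\theta_i)\ne0$. Since $\nu_z$ has mass zero, $\sum_i\lambda_i\psi^{\theta_i}(\cdot,0)$ is not constant. By continuity, there are a ball $U$ and $c_0,t_1>0$ such that

$$\Big|\sum_i\lambda_if^{*\theta_i}\Big|\ge2c_0\qquad\text{on }U\times[0,t_1].\tag{5.6}$$

Let $(\mu^i,f^i)$ be the closed loop of $K$ from $\mu^{\theta_i}$, with error $\mathcal E_i$ as in Lemma 5.1. Put $t_0=c_1\Lambda^{-2}$, where $c_1\le t_1$ will be chosen small. By (5.2), it suffices to prove $\sum_i\mathcal E_i\ge ct_0$. We may assume $\sum_i\mathcal E_i\le t_0$.

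Then the second moments are bounded by (5.1), and $\int_0^{t_0}\!\int|\mathcal P[\mu^i]+f^i|^2d\mu^i_tdt\le Ct_0$. By (2.2),

$$\int_0^{t_0}D(t)\,dt\le Ct_0^{3/2},\qquad D(t):=\sum_i\|\mu_t^i-G_t*\mu^{\theta_i}\|.$$

So $D(t)\le C\sqrt{t_0}$ on a subset of $[0,t_0]$ of measure at least $t_0/2$.

The field (1.4), evaluated at $G_t*\mu^\theta$, is a polynomial in $\theta$ of degree at most $k-1$. Also $G_t*\mu^\theta\ge\frac12G_t*\mathcal N$. At the times just selected, and for small $c_1$, we therefore have

$$\sup_U\Big|\sum_i\lambda_if^i\Big|\le C\Lambda D(t)\le c_0,\qquad\int_U\min_i\mu^i_t\,dx\ge\tfrac12(G_t*\mathcal N)(U)-D(t)\ge c.$$

Together with (5.6), this gives $\sum_i\mathcal E_i\ge ct_0$ and proves (a).

• **(Reciprocity).** Since $h$ is not affine, there are three points $\theta_i$, indexed modulo $3$, with

$$\sum_i(\theta_{i+1}-\theta_{i-1})\,h(\theta_i)\ne0.\tag{5.7}$$

Let $(\mu^i,f^i)$ be the closed loops of a reciprocal kernel from these points. For a.e. $t$ we have $f^i=\nabla\phi^i$, where $\phi^i=\int W(\cdot,y,t)\,d\mu^i_t(y)$. The symmetry of $W$ implies

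$$\sum_i\big\langle\phi^i(\cdot,t),\mu_t^{i+1}-\mu_t^{i-1}\big\rangle=0.\tag{5.8}$$

This identity is unchanged if we normalize $\phi^i(0,t)=0$.

Suppose that $\mathcal R(K)\to0$ along a sequence of reciprocal kernels satisfying (5.5). By Lemmas 5.1 and 2.3, $\mathcal E_i\to0$, and $\mu^i$ converges to the optimal trajectory $\mu^{*i}$, in $L^1$ and uniformly in $\mathcal W_2$. The density $\mu^{*i}$ is positive a.e., by Girsanov's theorem relative to an Ornstein–Uhlenbeck process. Along a subsequence, therefore, $f^i\to f^{*\theta_i}$ a.e.

By (5.5), for a.e. $t$ the normalized $\phi^i$ converge locally uniformly to $-(\psi^{\theta_i}(\cdot,t)-\psi^{\theta_i}(0,t))/\gamma$. They are bounded by $CM(1+|x|^2)$. Hence (5.8) passes to the limit:

$$\sum_i\big\langle\psi^{\theta_i}(\cdot,t),\mu_t^{*(i+1)}-\mu_t^{*(i-1)}\big\rangle=0\qquad\text{for a.e. }t.$$

By continuity this also holds at $t=0$, where it contradicts (5.7). This proves (b).

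• **(General binary kernels).** The controls $f^{*\theta}\mathbf 1_{\{|x|\le R\}}$ form a plan on the segment (5.4). They are bounded by $C_0\min\{1+|x|,1+R\}$, with $C_0$ independent of $R$. Their trajectories have fourth moments bounded uniformly in $R$ and $\theta$. So their regret is $O(R^{-2})$ by (5.2). Theorem 3.2 and Lemma 2.2(iv) now give (c), with $M=C_0+1$. ∎

**Concluding remarks.** With diffusion and a bounded interaction force, binary controls approach the cost of every bounded $k$-body control on compact sets of initial data. In the setting of Theorem 5.3, (FH) has positive regret, and other binary controls have arbitrarily small regret. Under a fixed growth bound, no change of the symmetric two-agent potential closes this gap.

These results describe what binary controls can achieve, and they do not provide an efficient algorithm. We have no upper bound on the size of the kernel to match Theorem 5.3(a), and no upper bound on the regret of (FH). The cost (1.2) is charged on the averaged field $\mathcal K[\mu]$, as in the mean field functional of [1]. A cost charged on the individual values $K(x,y,t)$ would define a different problem. Finally, the construction uses $\sigma>0$, and we leave the deterministic case open.
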